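# Exact Marginal Penalties Without Boundedness: How Many Moments Does the Wasserstein Autoencoder Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein autoencoder replaces one marginal constraint of optimal transport by a penalty. Square roots of $f$-divergences are known to be exact penalties under boundedness assumptions or transportation inequalities. We replace these sufficient conditions by necessary and sufficient ones. For Jensen–Shannon, Hellinger, and all other locally quadratic $f$-divergences of linear growth, we determine the optimal coefficient of each instance up to a factor depending only on $f$. It is finite exactly when some Kantorovich potential is square integrable and the excess transport cost lies in weak $L^2$. For the cost $d^p$, moments of order $2p$ therefore suffice for any prior and any measurable decoder, and this order is sharp. For Lipschitz decoders and every log-concave prior, we then classify the powers of $f$-divergences that are exact for all data with $r$ moments. Under a Gaussian prior, $\sqrt{\mathrm{JS}}$ requires $r\ge 2p$, whereas $\sqrt{\mathrm{KL}}$ requires $r\ge\max\{p,2p-2\}$. Below these orders the $\Theta(1/\lambda)$ law for the unrooted penalty fails, and we find the exponent that replaces it.

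## 1 Introduction

Let $P_X$ be a data distribution on $\mathcal X$, let $P$ be a prior on $\mathcal Z$, and let $g:\mathcal Z\to\mathcal X$ be a decoder. Identify an encoder with a joint law $\mu$ on $\mathcal Z\times\mathcal X$ whose second marginal is $P_X$, and write $Q_\mu$ for its first marginal. With $c_g(z,x)=c(x,g(z))$, the optimal transport (OT) cost between data and model is

$$W=\min_{\mu:\,Q_\mu=P}\int c_g\,d\mu. \tag{O}$$

The Wasserstein autoencoder (WAE; Tolstikhin et al., 2018) works with the relaxation

$$V_\lambda(D)=\inf_\mu\Big\{\int c_g\,d\mu+\lambda D(Q_\mu)\Big\}, \tag{P}$$

where $D(Q)$ measures the discrepancy from $P$. The penalty is *exact* if $V_\lambda(D)=W$ for some finite $\lambda$.

Anonymous (2027) proved a dichotomy for $c=d_{\mathcal X}^p$, bounded domains, Lipschitz decoders, and $f$ satisfying a generalized Pinsker condition. Under an active constraint, $D_f$ leaves a gap of order $1/\lambda$. Its square root is exact once

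$$\lambda>p\,\mathrm{diam}(\mathcal X)^{p-1}\max\{1,\mathrm{Lip}(g)\}\,\mathrm{diam}(\mathcal Z)\big/\sqrt{2f''(1)}. \tag{1}$$

That paper also allows unbounded priors for $\sqrt{\mathrm{KL}}$ and $\sqrt{\chi^2}$, and unbounded data when $p=1$. It does not cover squared error on unbounded data. Its method also requires the penalty to dominate $W_1$. For $\sqrt{\mathrm{JS}}$ this is impossible under any unbounded prior, because JS is bounded.

We strengthen the dichotomy in three ways.

1. **A formula for the threshold.** Theorem 3.3 bounds the optimal coefficient from both sides, instance by instance. It needs no boundedness, Lipschitz, or Pinsker assumption.
2. **Arbitrary decoders.** Theorem 3.4 replaces the numerator of (1) by a root-mean-square cost, which is never larger. The resulting moment condition is sharp.
3. **A classification.** For each log-concave prior, Theorem 3.5 decides when $D_f^\theta$ is exact for all Lipschitz decoders and all data with $r$ moments.

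**Table 1:** For $c=d_{\mathcal X}^p$ and $r\ge p$, the penalty $\sqrt{D_f}$ is exact on all instances whose data and model have $r$ moments *if and only if* $r$ is at least the entry shown.

| Prior | Decoders | JS, Hellinger², reverse KL, reverse $\chi^2$ | KL | $\chi^2$ |
|---|---|---|---|---|
| Any non-atomic | Borel | $2p$ | $2p$ | $2p$ |
| Product Laplace | Lipschitz | $2p$ | $2p-1$ | $2p-2$ |
| Gaussian | Lipschitz | $2p$ | $2p-2$ | $2p-2$ |
| Uniform on a convex body in $\mathbb R^d$ | Lipschitz | $\frac{2d(p-1)}{d+2}$ | $\frac{2d(p-1)}{d+2}$ | $\frac{2d(p-1)}{d+2}$ |

Domination of $W_1$ is unnecessary because moving a code cannot save more than its data point currently pays, however far the code moves. The tails of the data can thus compensate for a penalty that ignores distance.

## 2 Background and Related Work

**Divergences.** Let $f:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. Nonnegativity can always be arranged by subtracting a multiple of $t-1$. Put $f'(\infty)=\lim_{t\to\infty}f(t)/t$. For the Lebesgue decomposition $Q=\rho P+Q_\perp$, set

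$$D_f(Q)=\int f(\rho)\,dP+f'(\infty)Q_\perp(\mathcal Z).$$

We say that $f$ has *order* $\kappa\ge1$ if $f(t)\asymp|t-1|^\kappa$ near $1$. Total variation has order 1, and the divergences in Table 1 have order 2. Those in its first divergence column have $f'(\infty)<\infty$. The squared Hellinger distance $H^2$ corresponds to $f(t)=(\sqrt t-1)^2$.

**Exact penalties.** The link between exactness, one-sided Lipschitz behavior of the value function, and Lagrange multipliers is classical (Burke, 1991; Dolgopolik, 2016). Here the multipliers are Kantorovich potentials. We show that their norm alone does not determine exactness.

**Related work.** The closest work is Anonymous (2027), from which we take the question and the method of perturbing by an encoder of bounded density. Patrini et al. (2020) prove exactness of the $W_p$ penalty for a rooted reconstruction loss. Problem (P) is a one-sided form of unbalanced OT (Liero et al., 2018).

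Hölder's inequality and known transportation inequalities give the sufficiency of some entries of Table 1. For KL under Gaussian and Laplace priors one can use Talagrand (1996). For $\chi^2$ under a Poincaré inequality one can use Liu (2019), who also bounds $W_2$ by the Hellinger distance on bounded domains. Agrawal & Horel (2021) characterize the optimal bounds between $f$-divergences and integral probability metrics such as $W_1$. These works do not give necessary conditions for exactness, which can hold when no bound on $W_1$ exists.

Moments of order $2p$ control potentials in $L^2$ in central limit theory (del Barrio et al., 2021), and Delalande & Mérigot (2021) bound potentials through Sobolev embedding. Our estimates on log-concave priors adapt the passage from tails to isoperimetry of Bobkov (1999), Barthe & Kolesnikov (2008), and Milman (2010). Further attributions accompany the proofs in Appendix B.

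## 3 Necessary and Sufficient Conditions for Exactness

### 3.1 The Optimal Threshold

The spaces $\mathcal Z$ and $\mathcal X$ are Polish. We assume that $c_g$ is continuous and that $0\le c_g(z,x)\le a(z)+b(x)$ for real-valued $a\in L^1(P)$ and $b\in L^1(P_X)$. For $c=d_{\mathcal X}^p$, moments of order $p$ give this bound. Borel decoders are included, since a finer Polish topology with the same Borel sets makes $g$ continuous (Kechris, 1995, Theorem 13.11).

Define the gain of an encoder and the threshold of a penalty by

$$G(\mu)=W-\int c_g\,d\mu,\qquad \lambda^*(D)=\sup_{\mu:\,Q_\mu\ne P}\frac{G(\mu)_+}{D(Q_\mu)}.$$

**Lemma 3.1.** *Let $D\ge0$ be convex and vanish exactly at $P$, and let $0<\theta\le1$.*

*(a) $V_\lambda(D^\theta)=W$ if and only if $\lambda\ge\lambda^*(D^\theta)$. If the inequality is strict, (P) and (O) have the same minimizers.*

*(b) If $\theta<1$ and $\alpha=\theta/(1-\theta)$, then*

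$$\sup_{\lambda>0}\lambda^\alpha\big(W-V_\lambda(D)\big)=(1-\theta)\theta^\alpha\,\lambda^*(D^\theta)^{1/(1-\theta)}.$$

*In particular, $D^\theta$ is exact if and only if $W-V_\lambda(D)=O(\lambda^{-\alpha})$ as $\lambda\to\infty$.*

*(c) If $\lambda>\lambda^*(D^\theta)/\theta$, then every encoder with finite objective that locally minimizes (P) along mixture segments solves (O).*

A *Kantorovich pair* consists of integrable Borel functions $\varphi$ on $\mathcal Z$ and $\psi$ on $\mathcal X$, with values in $[-\infty,\infty)$, such that

$$\varphi(z)+\psi(x)\le c_g(z,x)\ \text{ everywhere},\qquad \int\varphi\,dP=0,\qquad\int\psi\,dP_X=W.$$

Fix any optimal plan $\pi$. Let $c_*(x)=\inf_zc_g(z,x)$, and call $e=c_g-c_*$ the *excess cost*. The constraint is *active* if $\int e\,d\pi>0$. Two quantities will determine the threshold:

$$\sigma=\inf_{(\varphi,\psi)}\|\varphi\|_{L^2(P)},\qquad \tau=\sup_{t>0}\ t\,\pi(e>t)^{1/2}.$$

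### 3.2 Obstructions to Exactness

**Proposition 3.2.** *Let $f$ have order $\kappa$. Below, $c_f>0$ depends only on $f$.*

*(a) Suppose $\operatorname{supp}P=\mathcal Z$ and the constraint is active. Then $D_f^\theta$ is inexact whenever $\theta\kappa>1$. If $\kappa=2$, then $W-V_\lambda(D_f)=\Omega(1/\lambda)$.*

*(b) If $\kappa=2$, then $\lambda^*(\sqrt{D_f})\ge c_f\sigma$.*

*(c) If $f'(\infty)<\infty$, then $\lambda^*(\sqrt{D_f})\ge c_f\tau$.*

Part (a) carries the obstruction of Anonymous (2027) to unbounded costs. The other two cannot prevent exactness when the cost is bounded. Part (b) comes from slightly reweighting the whole prior. Part (c) comes from sending a few expensive data points to their best codes.

### 3.3 A Two-Sided Formula for the Threshold

**Theorem 3.3 (Optimal threshold).** *Let $f$ have order 2. With constants depending only on $f$,*

$$c_f\,\sigma\le\lambda^*(\sqrt{D_f})\le C_f(\sigma+\tau).$$

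*(a) If $f'(\infty)<\infty$, then $\lambda^*(\sqrt{D_f})\asymp\sigma+\tau$. In particular,*

$$\max\{2\sigma,\tau/2\}\le\lambda^*(H)\le5\sigma+4\tau.$$

*(b) If $\liminf_{t\to\infty}f(t)/t^2>0$, then $\lambda^*(\sqrt{D_f})\asymp\sigma$. Moreover, $\lambda^*(\sqrt{\chi^2})=\sigma$.*

When $\tau<\infty$, all square roots of order-2 divergences are therefore exact or inexact together. The next bound can be evaluated without knowing an optimal plan.

**Theorem 3.4 (Arbitrary decoders).** *Let $f$ have order $\kappa$, let $0<\theta\le1$, and put $q=1/(1-\theta)\in(1,\infty]$.*

*(a) If $\theta\kappa\le1$, then*

$$\lambda^*(D_f^\theta)\le C_{f,\theta}\|e\|_{L^q(P\otimes P_X)}\le C_{f,\theta}\|c_g\|_{L^q(P\otimes P_X)}.$$

*(b) Let $P$ be non-atomic, $\mathcal X=\mathbb R^m$, $c=d_{\mathcal X}^p$, and $1\le p\le r<\infty$. Then $D_f^\theta$ is exact for all $P_X$ and Borel $g$ such that $P_X$ and $g_\sharp P$ have $r$ moments if and only if $\theta\kappa\le1$ and $r(1-\theta)\ge p$.*

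Under the assumptions behind (1), we have $e\le p\,\mathrm{diam}(\mathcal X)^{p-1}\mathrm{Lip}(g)\,\mathrm{diam}(\mathcal Z)$. Part (a) with $\theta=1/2$ thus contains (1), up to a factor depending only on $f$.

### 3.4 Classification for Log-Concave Priors

Now let $P$ have a log-concave density on $\mathbb R^d$, let $\mathcal Z=\operatorname{supp}P$, and let $c=d_{\mathcal X}^p$. For $Z\sim P$ and $t>1$, define the tail radius

$$R(t)=\inf\{u:P(|Z|>u)\le1/t\}.$$

**Theorem 3.5 (Classification).** *Let $f$ have order $\kappa$, let $1\le p\le r<\infty$ and $0<\theta<1$, and put*

$$s=p-r(1-\theta).$$

*The penalty $D_f^\theta$ is exact for every Polish metric space $\mathcal X$, every Lipschitz decoder, and every $P_X$ with a finite $r$-th moment if and only if $\theta\kappa\le1$ and one of the following holds:*

*(i) $s\le0$;*

*(ii) $0<s\le1$ and $\displaystyle\liminf_{t\to\infty}\frac{f(t)}{t\,R(t)^{s/\theta}}>0$;*

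*(iii) $s>1$ and $\displaystyle\inf_{z\in\mathcal Z,\ 0<u\le1}\frac{P(B(z,u))}{u^{r/(s-1)}}>0$.*

*When these conditions hold, put $\gamma=\mathrm{Lip}(g)$ and $\bar s=\min\{1,s_+\}$. For any $x_0\in\mathcal X$, put $M=\|d_{\mathcal X}(X,x_0)\|_r+\|d_{\mathcal X}(g(Z),x_0)\|_r$. Then*

$$\lambda^*(D_f^\theta)\le C\big(\gamma M^{p-1}+\gamma^{\bar s}M^{p-\bar s}\big), \tag{2}$$

*where $C$ depends only on $f,p,r,\theta,P$. For the standard Gaussian prior, $C$ is independent of $d$.*

The number $s$ measures the shortage of moments. With no shortage, only the behavior of $f$ near 1 matters. A moderate shortage can be offset by the growth of $f$. When $s>1$, no growth of $f$ helps, and the geometry of the prior decides. Condition (iii) forces $\mathcal Z$ to be bounded.

If $\mathcal Z$ is unbounded or $s\le1$, necessity already holds for $\mathcal X=\mathbb R$. In the remaining case our counterexample takes values in a Hilbert space.

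Sufficiency in (ii) rests on the following transportation inequality. Write $A^u$ for the closed $u$-neighborhood of $A$. Let $K$ be the Cheeger constant of $P$, as in (A4) of Appendix A.

**Proposition 3.6.** *Suppose that $\xi:[4,\infty)\to(0,\infty)$ is nondecreasing and that*

$$P(A^{\xi(t)})\ge\min\{1/2,\ tP(A)\}\quad\text{for all closed }A\text{ and }t\ge4. \tag{3}$$

*Let $k>1$ and $0<m\le k$. Every probability measure $Q=\rho P$ admits a coupling of $Z\sim P$ and $Z'\sim Q$ with*

$$\mathbb E\min\{|Z-Z'|^k,|Z-Z'|^m\}\le C_{k,K}\Big(\int_{\rho\le4}|\rho-1|^k\,dP+\int_{\rho>4}\big(1+\xi(\rho)^m\big)\rho\,dP\Big).$$

*One may always take $\xi=24R$. For the standard Gaussian, one may take $\xi(t)=\sqrt{2\log t}$.*

## 4 Learning the Decoder

The bound (2) depends on the data through a single moment, so it applies uniformly to empirical measures. Let $\hat P_N$ be the empirical law of $N$ independent samples from $P_X$.

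**Corollary 4.1.** *Assume the conditions of Theorem 3.5. Let $\mathcal G$ consist of $\gamma$-Lipschitz decoders with $\|d_{\mathcal X}(g(Z),x_0)\|_r\le b$. Choose $\lambda$ above the right side of (2), evaluated at*

$$\hat M=b+\Big(\frac1N\sum_{i=1}^N d_{\mathcal X}(X_i,x_0)^r\Big)^{1/r}.$$

*Then every minimizer $\hat g\in\mathcal G$ of the empirical objective with penalty $D_f^\theta$ satisfies*

$$W_p(P_X,\hat g_\sharp P)\le\inf_{g\in\mathcal G}W_p(P_X,g_\sharp P)+2W_p(P_X,\hat P_N).$$

This extends the oracle inequality of Anonymous (2027, Proposition 4.3) to unbounded data and all $p\ge1$. By the law of large numbers, the required coefficient almost surely stays bounded as $N\to\infty$.

## 5 Examples

**A fourth-moment transition.** Take $P=N(0,I_d)$, $g=\mathrm{id}$, $p=2$, and data with a finite second moment. Theorem 3.5 makes $\sqrt{\mathrm{KL}}$ and $\sqrt{\chi^2}$ exact, so $\sigma<\infty$. Since $e=|x-z|^2$ and $Z$ has Gaussian tails, Theorem 3.3 gives

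$$\sqrt{\mathrm{JS}}\text{ is exact}\iff P_X(|x|>u)=O(u^{-4}).$$

For Student data with $\nu>2$ degrees of freedom, this holds precisely when $\nu\ge4$.

**The gap of an unrooted penalty.** Take a Gaussian prior, so that $R(t)\sim\sqrt{2\log t}$. For order-2 divergences, Theorem 3.5 requires $\theta\le1/2$. It also requires $s\le0$ for JS, $s\le2\theta$ for KL, and $s\le1$ for $\chi^2$. Lemma 3.1(b) converts these conditions into Table 2.

**Table 2:** The largest $\alpha$ such that $W-V_\lambda(D_f)=O(\lambda^{-\alpha})$ for all Lipschitz decoders and all data with $r\ge p$ moments. The value 0 means that no polynomial rate holds.

| Penalty | $1\le p\le2$ | $p>2$ |
|---|---|---|
| JS, Hellinger², reverse KL, reverse $\chi^2$ | $\min\{1,\frac{r-p}{p}\}$ | $\min\{1,\frac{r-p}{p}\}$ |
| KL | $1$ | $\min\{1,\frac{r-p}{p-2}\}$ |
| $\chi^2$ | $1$ | $\min\{1,\frac{r-p+1}{p-1}\}$ |

**The $W_1$ penalty can fail on light tails.** Let $P$ be log-concave, $p>1$, and $g(z)=-|z-z_0|$ with $z_0\in\mathcal Z$. Let $P_X$ have unbounded support in $[0,\infty)$ and all moments finite. Modify $\pi$ by assigning the code $z_0$ to every $x>T$. The resulting encoder satisfies

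$$G(\mu)\ge pT^{p-1}\int_{x>T}|z-z_0|\,d\pi\ge pT^{p-1}W_1(Q_\mu,P)>0.$$

Letting $T\to\infty$ shows that $W_1$ is inexact. On the same instance, every order-2 square-root penalty is exact by Theorem 3.4.

## 6 Conclusion

Exactness of a square-root penalty is governed by the integrability of the potential and of the excess cost. For log-concave priors, this leads to a sharp trade-off between data moments, divergence growth, and prior geometry.

For intermediate growth such as KL, Theorem 3.3 does not decide individual instances with $\sigma<\infty=\tau$, although Theorem 3.5 decides whole moment classes. We have not treated kernel penalties, restricted encoders, or estimated divergences.

## A Classical Results Used

**(A1) Duality** (Villani, 2009, Theorem 5.10). Under the assumptions of Section 3.1, optimal plans and Kantorovich pairs exist. Every pair satisfies $\varphi+\psi=c_g$ almost surely under every optimal plan.

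**(A2) Matching** (Strassen, 1965, Theorem 11). Suppose finite measures on $\mathbb R^d$ satisfy $\nu_1(A)\le\nu_2(A^u)$ for all closed $A$. Then $\nu_1$ can be transported, by displacements of length at most $u$, to a measure dominated by $\nu_2$. The case of unequal masses follows by adding to $\nu_1$ an isolated point that may be matched anywhere.

**(A3) Log-concavity** (Borell, 1974). A log-concave $P$ satisfies $P((1-a)A+aB)\ge P(A)^{1-a}P(B)^a$ for compact $A,B$ and $0\le a\le1$. Borell's lemma gives

$$P(|Z|>bR(t))\le(t-1)^{-(b+1)/2}\qquad(t\ge4,\ b\ge1).$$

Hence all moments are finite, and $R(t^a)\le4aR(t)$ for $a\ge1$ and $t\ge4$.

**(A4) Cheeger's inequality** (Bobkov, 1999). For log-concave $P$, there is $K<\infty$ such that $\int|u-\operatorname{med}u|\,dP\le K\int|\nabla u|\,dP$ for bounded Lipschitz $u$. Applying this to signed powers of $u-\operatorname{med}u$ and using Hölder's inequality gives $\|u-\operatorname{med}u\|_q\le qK\|\nabla u\|_q$ for $1\le q<\infty$.

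**(A5) Gaussian comparison** (Borell, 1975; Caffarelli, 2000). The standard Gaussian satisfies $P(A^u)\ge\Phi(\Phi^{-1}(P(A))+u)$, and (A4) holds with $K=\sqrt{\pi/2}$. A law with density $e^{-|z-y|^2/(2\delta^2)}$ times a log-concave function is a $\delta$-Lipschitz image of the standard Gaussian. It therefore satisfies (A4) with $K=\delta\sqrt{\pi/2}$.

**(A6) Hopf–Lax formula** (Evans, 2010, §3.3). Let $1<\ell<\infty$ have conjugate exponent $\ell'$, and let $u$ be bounded and Lipschitz. Then

$$u_t(z)=\inf_y\Big\{u(y)+\frac{|z-y|^\ell}{\ell t^{\ell-1}}\Big\},\qquad u_0=u,$$

is bounded and jointly Lipschitz. It solves $\partial_tu_t=-|\nabla u_t|^{\ell'}/\ell'$ almost everywhere.

## B Omitted Proofs

Constants $c,C>0$ may change from line to line, and a prime on an exponent denotes its conjugate. Let $F(Q)$ be the infimum of $\int c_g\,d\mu$ over encoders with $Q_\mu=Q$. The function $F$ is convex, and it is finite at every $Q=\rho P$ with bounded $\rho$.

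### B.1 Proof of Lemma 3.1

The penalized objective equals $W-G(\mu)+\lambda D(Q_\mu)^\theta$, which gives (a).

For (b), we have $W-V_\lambda(D)=\sup_\mu(G-\lambda D)\ge0$. If $G>0$ and $D<\infty$, the function $\lambda^\alpha(G-\lambda D)$ is maximized at $\lambda=\theta G/D$. Its maximum is $(1-\theta)\theta^\alpha(G/D^\theta)^{1/(1-\theta)}$. Exchanging the two suprema proves the identity. The last assertion follows because the gap never exceeds $W$.

For (c), let $\mu_t=(1-t)\mu+t\pi$. Convexity gives $D(Q_{\mu_t})^\theta\le(1-\theta t)D(Q_\mu)^\theta$. The objective thus changes by at most $t\big(G(\mu)-\lambda\theta D(Q_\mu)^\theta\big)$, which is negative unless $\mu$ solves (O). ∎

### B.2 Proof of Proposition 3.2

The first lemma plays the role of the quantile encoder of Anonymous (2027).

**Lemma B.1.** *Let $\varphi\in L^1(P)$ be real-valued and Borel. Suppose $F(\rho P)-\int\varphi\rho\,dP\ge W$ for every bounded probability density $\rho$. Then there are a set $\mathcal Z_0$ of full measure and $\psi\in L^1(P_X)$ such that $\varphi+\psi\le c_g$ on $\mathcal Z_0\times\mathcal X$ and $\int\psi\,dP_X\ge W$.*

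*Proof.* Pull back a countable base of $\mathcal Z\times\mathbb R$ under $z\mapsto(z,\varphi(z))$. List the resulting sets of positive measure as $B_1,B_2,\dots$. Put

$$m_i(x)=\frac1{P(B_i)}\int_{B_i}\big(c_g(z,x)-\varphi(z)\big)\,dP(z),\qquad\psi=\inf_im_i.$$

Each $m_i$ is integrable. Encode $x$ by $P(\cdot\mid B_i)$, where $i\le N$ is the first index minimizing $m_i(x)$. This encoder has bounded latent density, so $\int\min_{i\le N}m_i\,dP_X\ge W$. By monotone convergence, $\psi$ is integrable and $\int\psi\,dP_X\ge W$.

Let $\mathcal Z_0$ consist of those $z$ for which $(z,\varphi(z))$ lies in the support of the law of $(Z,\varphi(Z))$. This set has full measure. For $z\in\mathcal Z_0$, every basic neighborhood of $(z,\varphi(z))$ pulls back to some $B_i$. Shrinking the neighborhood and using continuity of $c_g$ gives $\psi(x)\le c_g(z,x)-\varphi(z)$. ∎

**Re-encoding.** To *re-encode* a Borel set $E\subset\mathcal Z\times\mathcal X$, remove $\frac12\pi|_E$ from $\pi$ and give the removed data new codes. The new latent law satisfies $Q\ge P/2$ and $|Q-P|(\mathcal Z)\le\pi(E)$. If also $Q\le TP$, bounding $f$ by its chords on $[1/2,1]$ and $[1,T]$ gives

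$$D_f(Q)\le\max\Big\{2f(1/2),\ \frac{f(T)}{T-1}\Big\}\,\pi(E). \tag{4}$$

Without an upper bound on $Q$, the same estimate holds with $f'(\infty)$ in place of $f(T)/(T-1)$.

**Part (a).** Suppose $F(\rho P)\ge W$ for all bounded $\rho$. Apply Lemma B.1 with $\varphi=0$. Since $\mathcal Z_0$ is dense, we get $\psi\le c_*$, so $\int c_*\,dP_X\ge W$. This contradicts activity.

Hence $F(\rho P)<W$ for some bounded $\rho$. For small $t$, the law $Q_t=(1-t)P+t\rho P$ satisfies $W-F(Q_t)\ge ct$ and $D_f(Q_t)\le Ct^\kappa$. Letting $t\downarrow0$ proves inexactness. For $\kappa=2$, taking $t$ to be a small multiple of $1/\lambda$ proves the gap bound.

**Part (b).** Suppose $f(t)\le b(t-1)^2$ near 1. We may assume that $\Lambda=\sqrt b\,\lambda^*(\sqrt{D_f})$ is finite. On bounded functions with $P$-mean zero, define

$$N(h)=\lim_{t\downarrow0}\frac{F((1+th)P)-W}{t}.$$

As a directional derivative of a finite convex function, $N$ is real-valued and sublinear. The definition of the threshold gives $N(h)\ge-\Lambda\|h\|_2$. Hence

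$$h\longmapsto\inf_{\tilde h}\big\{N(\tilde h)+\Lambda\|h-\tilde h\|_2\big\}$$

is real-valued and sublinear, and it is bounded above by both $N$ and $\Lambda\|\cdot\|_2$. The Hahn–Banach and Riesz theorems give a mean-zero $\varphi$ with $\|\varphi\|_2\le\Lambda$ and $\int\varphi h\,dP\le N(h)$ for all such $h$.

For bounded densities $\rho$, convexity now yields $F(\rho P)-W\ge N(\rho-1)\ge\int\varphi\rho\,dP$. Apply Lemma B.1 and set $\varphi=-\infty$ off $\mathcal Z_0$. Integrating $\varphi+\psi\le c_g$ against $\pi$ shows that $\int\psi\,dP_X=W$. So $(\varphi,\psi)$ is a Kantorovich pair, and $\sigma\le\Lambda$.

**Part (c).** Fix $t>\eta>0$. For each $x$, choose the first code in a countable dense set whose cost is below $c_*(x)+\eta$. Re-encode $E=\{e>t\}$ with these codes. The gain is at least $(t-\eta)\pi(E)/2$. Using (4), letting $\eta\downarrow0$, and optimizing over $t$, we obtain

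$$\lambda^*(\sqrt{D_f})\ge\frac{\tau}{2\sqrt{\max\{2f(1/2),f'(\infty)\}}}.\qquad∎$$

### B.3 Proof of Theorem 3.3

Fix an encoder $\mu$ of finite cost, with $Q=Q_\mu=\rho P+Q_\perp$. Let $B$ be the union of $\{\rho>4\}$ and a $P$-null set carrying $Q_\perp$. Put

$$\varepsilon=Q(B),\qquad\rho_0=\rho\mathbf 1_{B^c}.$$

If $f$ has order $\kappa$, convexity gives $f(t)\ge c|t-1|^\kappa$ on $[0,4]$ and $f(t)\ge ct$ on $[4,\infty)$. Since $P(B)\le\varepsilon/4$, for every $k\ge\kappa$ we have

$$\varepsilon+\|\rho_0-1\|_k^k\le C_{f,k}D_f(Q). \tag{5}$$

The data marginal of $\mu|_{B\times\mathcal X}$ is $hP_X$, where $0\le h\le1$ and $\int h\,dP_X=\varepsilon$. For any Kantorovich pair, $G(\mu)=\int(\psi-c_g)\,d\mu$. Bound the integrand by $-\varphi$ when $z\notin B$ and by $\psi-c_*$ when $z\in B$. This gives

$$G(\mu)\le\int\varphi\,(1-\rho_0)\,dP+\int h\,(\psi-c_*)\,dP_X. \tag{6}$$

By (A1), $\psi-c_*=e-\varphi$ holds $\pi$-almost surely. Moreover,

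$$\int he\,d\pi\le\int_0^\infty\min\{\varepsilon,\tau^2/t^2\}\,dt=2\tau\sqrt\varepsilon.$$

Two applications of Cauchy–Schwarz now give

$$G(\mu)\le\|\varphi\|_2\|1-\rho_0\|_2+\big(2\tau+\|\varphi\|_2\big)\sqrt\varepsilon.$$

Together with (5) and Proposition 3.2, this proves the general bounds and the equivalence in (a).

For the Hellinger distance, $\|1-\rho_0\|_2\le3H$ and $\sqrt\varepsilon\le2H$, which gives the stated upper bound. The lower bounds follow from B.2, where any $b>1/4$ is admissible and $\max\{2f(1/2),f'(\infty)\}=1$.

In case (b), $D_f\ge c\chi^2$. If $\chi^2(Q)<\infty$, then $G(\mu)\le\int\varphi(1-\rho)\,dP\le\|\varphi\|_2\sqrt{\chi^2(Q)}$. Proposition 3.2(b) supplies the reverse bound, with $b=1$ for $\chi^2$. ∎

### B.4 Proof of Theorem 3.4

**Part (a).** Let $e_X(x)=\int e(z,x)\,dP(z)$ and $e_Z(z)=\int e(z,x)\,dP_X(x)$. The function $u=\psi-c_*$ satisfies $\varphi+u\le e$ and $\int u\,dP_X\ge0$. Integrating in each variable separately gives $u\le e_X$ and $\varphi\le e_Z$. Under $\pi$ we also have $\varphi=e-u\ge-e_X$.

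By Jensen's inequality, $\|u_+\|_q\le\|e\|_q$ and $\|\varphi\|_q\le2\|e\|_q$. Apply Hölder's inequality in (6) with $k=1/\theta\ge\kappa$:

$$G(\mu)\le\|e\|_q\big(2\|1-\rho_0\|_k+\varepsilon^{\theta}\big).$$

The claim follows from (5).

**Part (b).** Sufficiency follows from (a). For necessity, partition $\mathcal Z$ into Borel sets $B_0,B_1,\dots$ of masses $\varepsilon_j=2^{-j-1}$. Work on a coordinate axis of $\mathbb R^m$ and take $P_X=\delta_0$. Let $g=0$ on $B_0$ and $g=(j^2\varepsilon_j)^{-1/r}$ on $B_j$ for $j\ge1$. Then $g\in L^r(P)$.

Moving a small mass $t$ proportionally from $B_1$ to $B_0$ gains $ct$ at divergence $O(t^\kappa)$. Exactness therefore requires $\theta\kappa\le1$.

Re-encoding $B_j\times\mathcal X$ by $P(\cdot\mid B_0)$ gains $\frac12j^{-2p/r}\varepsilon_j^{1-p/r}$, while (4) gives $D_f\le C\varepsilon_j$. Exactness therefore also requires $\theta\le1-p/r$. ∎

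### B.5 Proof of Proposition 3.6

The next lemma is the comparison of $W_\ell$ with a negative Sobolev norm, due to Peyre (2018) for $\ell=2$ and to Ledoux (2017) in general. We include the argument because our densities need not be smooth.

**Lemma B.2.** *Let $1<k,\ell<\infty$. Suppose $\inf_a\|u-a\|_{k'}\le S\|\nabla u\|_{\ell'}$ for all bounded Lipschitz $u$. Then $W_\ell(\rho P,P)\le\ell S\|\rho-1\|_k$ for every bounded probability density $\rho$.*

*Proof.* Let $u_t$ be as in (A6). Put $\rho_t=(1-t)^\ell+(1-(1-t)^\ell)\rho$ and $y_t=(1-t)^{\ell-1}\|\nabla u_t\|_{\ell'}$. We have $\rho_t\ge(1-t)^\ell$ and $\int(\rho-1)\,dP=0$. For almost every $t$, the inequalities of Hölder and Young therefore give

$$\frac d{dt}\int u_t\rho_t\,dP\le-\frac{y_t^{\ell'}}{\ell'}+\ell S\|\rho-1\|_k\,y_t\le\frac{(\ell S\|\rho-1\|_k)^\ell}{\ell}.$$

Integrate over $[0,1]$. By Kantorovich duality, the supremum of $\int u_1\rho\,dP-\int u\,dP$ over bounded Lipschitz $u$ is $W_\ell^\ell/\ell$. ∎

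**Step 1: spread out the high-density part.** Let $t_j=4^{2^j}$ for $j\ge0$. For $j\ge1$, let $Q_j$ be the restriction of $Q$ to $\{t_{j-1}<\rho\le t_j\}$, and let $\varepsilon_j$ be its mass. Put $b_j=2^{-j}+2\varepsilon_j$. Since $2^jt_j\le t_{j-1}^4$, four applications of (3) show that, for closed $A$,

$$Q_j(A)\le\min\{\varepsilon_j,t_jP(A)\}\le b_j\min\{1/2,\ 2^jt_jP(A)\}\le b_jP\big(A^{4\xi(t_{j-1})}\big).$$

By (A2), we can move $Q_j$ a distance at most $4\xi(t_{j-1})$ to a measure dominated by $b_jP$. Do this for all $j$, and leave $\rho_0P$ in place. We obtain a coupling of $Z'\sim Q$ with $\tilde Z\sim(\rho_0+\beta)P$, where $0\le\beta\le\sum_jb_j\le3$ and $\int\beta\,dP=\varepsilon$. Since $\xi$ is nondecreasing,

$$\mathbb E|Z'-\tilde Z|^m\le4^m\int_{\rho>4}\xi(\rho)^m\rho\,dP.$$

**Step 2: correct the bounded density.** We have $\|\beta\|_k^k\le3^{k-1}\varepsilon$. Lemma B.2 with $\ell=k$, together with (A4), couples $\tilde Z$ with $Z\sim P$ so that

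$$\mathbb E|\tilde Z-Z|^k\le C_{k,K}\big(\|\rho_0-1\|_k^k+\varepsilon\big).$$

Glue the two couplings and use $\min\{(a+b)^k,(a+b)^m\}\le2^k(a^m+b^k)$. Since $P(\rho>4)\le\varepsilon$, the inequality follows.

**The choice $\xi=24R$.** We may assume $v=P(A)\in(0,1/2)$. Let $U$ be the closed centered ball of radius $R(2/v)$. Then $P(U)\ge1/2$ and $P(A\cap U)\ge v/2$. For $0<a\le1$, the set $(1-a)(A\cap U)+aU$ lies within distance $2aR(2/v)$ of $A$. By (A3), its measure is at least $v^{1-a}/2$.

If $2tv\le1$, choose $a=\log(2t)/\log(1/v)$. The measure is then at least $tv$. Also $2/v\le v^{-2}=(2t)^{2/a}\le t^{3/a}$, so (A3) bounds the distance by $24R(t)$.

If $2tv>1$, choose $a=1$. The measure is at least $1/2$, and the distance is at most $2R(t^2)\le16R(t)$.

**The Gaussian case.** Translating the Gaussian density shows that $\Phi(x+u)\ge e^{u^2/2}\Phi(x)$ when $u\ge0$ and $x+u\le0$. When $x+u>0$, we have $\Phi(x+u)>1/2$. Now apply (A5). ∎

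### B.6 Proof of Theorem 3.5: Sufficiency

Case (i) follows from Theorem 3.4(a), because $\|c_g\|_{1/(1-\theta)}\le M^p$.

For the other cases, put $k=1/\theta\ge\kappa$. Fix an encoder $\mu$ with $D_f(Q)<\infty$, and keep the notation of B.3. Any coupling of $Z\sim P$ and $Z'\sim Q$ can be glued to $(Z',X)\sim\mu$. Write $L=d_{\mathcal X}(X,g(Z))$ and $U=|Z-Z'|$. Then $\|L\|_r\le M$ and $W\le\mathbb EL^p$. Convexity of $t\mapsto t^p$ and nonnegativity of the cost give

$$G(\mu)\le\mathbb E\big[L^p-d_{\mathcal X}(X,g(Z'))^p\big]\le\mathbb E\min\{L^p,\ p\gamma L^{p-1}U\}. \tag{7}$$

**Case (ii).** Put $m=s/\theta\le k$. We first find a coupling with

$$\mathbb E\min\{U^k,U^m\}\le CD_f(Q). \tag{8}$$

Suppose $\mathcal Z$ is unbounded. Then $R(t)\to\infty$, so (ii) forces $f'(\infty)=\infty$ and hence $Q\ll P$. Condition (ii) also gives $t(1+R(t)^m)\le Cf(t)$ for all $t\ge4$. Proposition 3.6 and (5) then yield (8). For the standard Gaussian, use $\xi(t)=\sqrt{2\log t}$ and (A5), so that no constant depends on $d$.

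If $\mathcal Z$ is bounded, move $Q|_B$ to $\varepsilon P$. The $m$-th power cost of this move is at most $\varepsilon\,\mathrm{diam}(\mathcal Z)^m$. Step 2 of B.5, with $\beta=\varepsilon$, again yields (8).

On $\{U>1\}$, bound the minimum in (7) by the weighted geometric mean $(p\gamma U)^sL^{p-s}$. On $\{U\le1\}$, bound it by $p\gamma L^{p-1}U$. We have $(p-1)/(1-\theta)\le r$ and $(p-s)/(1-\theta)=r$. Hölder's inequality gives

$$G(\mu)\le p\gamma M^{p-1}\,\mathbb E[U^k;U\le1]^\theta+(p\gamma)^sM^{p-s}\,\mathbb E[U^m;U>1]^\theta.$$

With (8), this proves (2).

**Case (iii).** Here $p>1$. Define $n=r/(s-1)$ and $\ell'=r/(p-1)>1$. Then

$$\frac1\ell+\frac1n=\theta,\qquad\frac1{k'}=\frac1{\ell'}-\frac1n,\qquad n>1.$$

We first derive a Sobolev inequality. The argument uses the pseudo-Poincaré and truncation method (Bakry et al., 1995), with the Gaussian conditioning familiar from stochastic localization (Eldan, 2013).

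**Lemma B.3.** *Under (iii), $\|u-\operatorname{med}u\|_{k'}\le C\|\nabla u\|_{\ell'}$ for all bounded Lipschitz $u$.*

*Proof.* Treating $(u-\operatorname{med}u)_\pm$ separately, we may assume $u\ge0$ and $0<v=P(u>0)\le1/2$. We claim that

$$\int u\,dP\le Cv^{1/n}\int|\nabla u|\,dP. \tag{9}$$

For $0<\delta\le1$, let $Y=Z+\delta\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Let $Z_1$ be a conditionally independent copy of $Z$ given $Y$. The conditional law $P_Y$ is proportional to $e^{-|z-Y|^2/(2\delta^2)}P(dz)$. Applying (A5) to $P_Y$ and averaging gives

$$\mathbb E|u(Z)-u(Z_1)|\le C\delta\int|\nabla u|\,dP.$$

The event $\{|\Gamma|^2\le2d\}$ is independent of $Z$ and has probability at least $1/2$. On this event, the normalizing constant of $P_Y$ is at least

$$e^{-(\sqrt{2d}+1)^2/2}P(B(Z,\delta))\ge c_1\delta^n,$$

so $P_Y(u>0)\le v/(c_1\delta^n)$.

If $v\le c_1/2$, choose $\delta=(2v/c_1)^{1/n}$. Then $P_Y(u=0)\ge1/2$ on that event, and hence $\mathbb E|u(Z)-u(Z_1)|\ge\frac14\int u\,dP$. This proves (9). If $v>c_1/2$, (9) follows from (A4).

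Apply (9) to $\min\{(u-a)_+,b-a\}$ for $0\le a<b$:

$$(b-a)P(u\ge b)\le CP(u>a)^{1/n}\int_{a<u<b}|\nabla u|\,dP.$$

Divide by $P(u>a)^{1/n}$ where it is positive, sum over a partition, and let the mesh tend to zero. Minkowski's inequality and Fatou's lemma give

$$\|u\|_{n'}\le\int_0^\infty P(u>a)^{1/n'}\,da\le C\int|\nabla u|\,dP.$$

Finally, apply this to $u^\eta$ with $\eta=k'/n'>1$. Since $(\eta-1)\ell=k'$, Hölder's inequality gives $\|u\|_{k'}^\eta\le C\eta\|u\|_{k'}^{\eta-1}\|\nabla u\|_{\ell'}$. ∎

Under (iii), only finitely many disjoint unit balls can have centers in $\mathcal Z$, so $\mathcal Z$ is bounded. Thus $P(B(z,u))\ge\min\{1,cu^n\}$ for all $z\in\mathcal Z$ and $u>0$.

If $\varepsilon>0$, every closed set $A$ meeting $\mathcal Z$ therefore satisfies $P(A^u)\ge\varepsilon$ for $u=(\varepsilon/c)^{1/n}$. By (A2), we can move $Q|_B$ by at most this distance to a measure $\beta P$ with $\beta\le1$. If $\varepsilon=0$, take $\beta=0$. Lemmas B.2 and B.3 and the bound (5) give

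$$W_\ell(Q,P)\le C\varepsilon^{1/n+1/\ell}+C\|\rho_0+\beta-1\|_k\le CD_f(Q)^\theta.$$

By (7) and Hölder's inequality, $G(\mu)\le p\gamma M^{p-1}W_\ell(Q,P)$. This proves (2). ∎

### B.7 Proof of Theorem 3.5: Necessity

The instance $P_X=\delta_0$, $g(z)=|z|$ has an active constraint. Proposition 3.2(a) therefore forces $\theta\kappa\le1$. In each remaining case we construct one instance, together with encoders along which $G/D_f^\theta\to\infty$.

**Failure of (ii), with $0<s\le1$.** Since $f(t)/t$ is bounded away from zero on $[4,\infty)$, failure implies $R(t)\to\infty$. Choose $t_j\ge4$ and put $R_j=R(t_j)$ and $\varepsilon_j=2^{-j}R_j^{-r}$. Let $S_j=\{R_j<|z|\le5R_j/4\}$. We can take $t_j$ so that $R_j\ge1$ and

$$\frac{f(t_j)}{t_j}\le4^{-j/\theta}R_j^{s/\theta},\qquad P(|Z|>R_j/2)\le\frac{\varepsilon_j}2,\qquad P(S_j)\ge\frac1{2t_j}.$$

The first property holds for arbitrarily large $t_j$ by assumption. The second holds for all large $t_j$ because $P$ has all moments. The third holds for all large $t_j$ by (A3) with $b=5/4$, since $P(|Z|>R_j)=1/t_j$.

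Take $g(z)=|z|$. Let $P_X$ place mass $\varepsilon_j$ at $R_j$, where the $R_j$ are chosen distinct, and place the remaining mass at 0. Its $r$-th moment equals 1.

The set $E_j=\{|z|\le R_j/2,\ x=R_j\}$ has $\pi$-mass between $\varepsilon_j/2$ and $\varepsilon_j$. Re-encode it by $P(\cdot\mid S_j)$. Each affected distance falls from at least $R_j/2$ to at most $R_j/4$, so $G\ge c\varepsilon_jR_j^p$.

The new density is at most $1+\varepsilon_jt_j\le t_j$, so (4) gives $D_f\le C\varepsilon_jf(t_j)/t_j$. Therefore

$$\frac G{D_f^\theta}\ge c\,4^j\varepsilon_j^{1-\theta}R_j^{p-s}=c\,4^j2^{-j(1-\theta)}\to\infty.$$

**The case $s>1$ with $\mathcal Z$ unbounded.** Choose $r_1>r$ with $1-(p-1)/r_1<\theta$. Put $u_j=R(2^j)$ and $x_j=2^{j/r_1}$ for $j\ge1$. Take $g(z)=|z|$, and define

$$X=|Z|+\sum_{j\ge1}x_j\mathbf 1\{u_j<|Z|\le u_{j+1}\}.$$

Then $X\in L^r$. Since $X$ is a nondecreasing function of $g(Z)$, the law of $(Z,X)$ is an optimal plan, which we take as $\pi$.

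We have $u_j\to\infty$, so $u_{j+2}-u_{j+1}\ge j^{-2}$ for infinitely many $j$. Also $u_j=O(j)$ by (A3). For large such $j$, re-encode $\{u_j<|z|\le u_{j+1}\}$ by the prior conditioned on $\{u_{j+2}<|z|\le u_{j+3}\}$.

The new density is at most 3, so $D_f\le C2^{-j}$. Each affected distance falls from $x_j$ to a value in $[0,x_j-j^{-2}]$. Hence $G\ge2^{-j-2}j^{-2}x_j^{p-1}$, and $G/D_f^\theta$ is unbounded by the choice of $r_1$.

**Failure of (iii) in general.** Let $n=r/(s-1)>1$. For each $\delta>0$, there are $z\in\mathcal Z$ and $u\le1$ with $v=P(B(z,u))\le\delta u^n$. Choose radii $a_0=u>a_1>\cdots$ with $P(B(z,a_i))=2^{-i}v$. They tend to zero because $z\in\operatorname{supp}P$. Since $\sum_i(a_i-a_{i+1})=u\ge(v/\delta)^{1/n}$, some $i$ satisfies

$$a_i-a_{i+1}\ge(1-2^{-1/n})(2^{-i}v/\delta)^{1/n}.$$

Taking $\delta$ small enough, we obtain for each $j\ge1$ concentric balls $B_j^-\subset B_j^+$ of masses $\varepsilon_j$ and $2\varepsilon_j$. The difference $w_j$ of their radii satisfies

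$$2^r8^j\varepsilon_j^{1/n}\le w_j\le1.$$

In particular, $\varepsilon_j\le2^{-r}8^{-j}$.

Let $b_j(z)=\min\{w_j,\operatorname{dist}(z,\mathbb R^d\setminus B_j^+)\}$. In a Hilbert space with orthonormal basis $(\mathbf e_j)_{j\ge0}$, define

$$g(z)=\Big(1-\sum_{j\ge1}4^{-j}b_j(z)^2\Big)^{1/2}\mathbf e_0+\sum_{j\ge1}2^{-j}b_j(z)\,\mathbf e_j.$$

The first sum is at most $1/3$, so $g$ is Lipschitz, and $|g|=1$. Put $x_j=(2^j\varepsilon_j)^{-1/r}\ge2$. Let $P_X$ place mass $4\varepsilon_j$ at $x_j\mathbf e_j$ and the remaining mass at 0. Its $r$-th moment equals 4.

The set $E_j=\{z\notin B_j^+,\ x=x_j\mathbf e_j\}$ has $\pi$-mass between $2\varepsilon_j$ and $4\varepsilon_j$. Re-encode it by $P(\cdot\mid B_j^-)$. The new density is at most 3, so $D_f\le C\varepsilon_j$.

For every code $z$,

$$|x_j\mathbf e_j-g(z)|^2=x_j^2+1-2^{1-j}x_jb_j(z)\in[x_j^2/4,\ 2x_j^2].$$

Re-encoding raises $b_j$ from 0 to $w_j$. The mean value theorem gives

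$$G\ge c\,\varepsilon_j2^{-j}x_j^{p-1}w_j\ge c\,2^j\varepsilon_j^{\,1-(p-1)/r+1/n}=c\,2^j\varepsilon_j^\theta.$$

Thus $G/D_f^\theta\to\infty$. ∎

### B.8 Proof of Corollary 4.1

Apply (2) to $\hat P_N$. The empirical objective then equals $W_p^p(\hat P_N,g_\sharp P)$ for every $g\in\mathcal G$, so $\hat g$ minimizes this distance. For any $g\in\mathcal G$, the triangle inequality gives

$$W_p(P_X,\hat g_\sharp P)\le W_p(P_X,\hat P_N)+W_p(\hat P_N,g_\sharp P)\le2W_p(P_X,\hat P_N)+W_p(P_X,g_\sharp P).\qquad∎$$
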